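\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}
\newcommand{\one}{\mathbf 1}

\title{Matrix Allee Plasticity and Memory Consolidation:\\
an Exact Recall Law, and Optimality for Gaussian Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbian weights recall their strongest memories and lose the others in crosstalk. This paper shows that Allee plasticity can repair this without access to the patterns. When its threshold factor is read as a matrix and the rule is averaged over spontaneous activity, it replaces the weights by their polar factor. For two populations of $N$ neurons and polynomially many independent binary or Gaussian pattern pairs, stored with arbitrary strengths $\omega_\mu$, we find the asymptotic overlap of every memory. For at most $N$ pairs it is $1-N^{-1}\sum_\nu \omega_\nu^2/(\omega_\mu+\omega_\nu)^2$. For Gaussian patterns and every network size, the rule maximizes the expected overlap of all memories simultaneously, among all maps from Hebbian weights to weights of no larger operator norm. Without the norm constraint, it is asymptotically optimal in total squared error for $o(N)$ Gaussian pairs. For Gaussian patterns with power-law strengths (exponent at least one, at least $N^2$ pairs), we find the sharp rank up to which memories are identified, and prove that it exceeds $63\%$ of what any readout of the Hebbian weights can reach. This answers a question about the Muon optimizer in the case of the full-batch correlation loss. Finally, with recurrent clean-up, linearly many binary memories are retrieved without error from noisy cues, whatever their strengths.
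\end{abstract}

\section{Introduction}

Memory consolidation is the reorganization of synaptic weights that follows learning, once the stimuli are gone. The need for it is visible in the simplest associative memory \citep{Kohonen1972}, where each pair of pre- and post-synaptic patterns adds an outer product to the weights. First, pairs are stored with unequal strengths, because some are frequent and others are rare or old, and strong memories mask weak ones. Second, eligibility traces mix patterns that are close in time. Proposed remedies for crosstalk include unlearning \citep{Hopfield1983} and dreaming \citep{Fachechi2019,Barra2026}. In auto-associative networks, dreaming leads to the projection rule \citep{Personnaz1985,Kanter1987}. For hetero-associations of unequal strengths, two questions arise. How much of each memory can be recovered from the weights alone, and which plasticity rule recovers it?

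The Allee rule \citep{Kwessi2022,Kwessi2025} multiplies the rule of \citet{Oja1982} by a threshold factor borrowed from ecology. \citet{Kwessi2025} analyzes one post-synaptic neuron, and uses simulations to suggest that the threshold improves capacity and noise robustness in networks. We establish such an advantage for the matrix form of the threshold. The mechanism cannot be seen in a single neuron: the threshold acts on each singular value separately, and at rest it drives the weights to their polar factor.

The polar factor is a classical object \citep{Higham1986}. It is also the update of the Muon optimizer \citep{Jordan2024}, which has been interpreted as steepest descent in operator norm \citep{Bernstein2024} and as the posterior mode of an orthonormal matrix observed in noise \citep{Parshakova2026}. Its effect on associative memory was studied for orthogonal patterns by \citet{Wang2025}. The closest work is that of \citet{Kim2026}. For Gaussian patterns in dimension $N$ with strengths $\mu^{-\beta}$, $\beta>1$, they show that a smoothed polar map identifies $N^{1+1/(2\beta)}$ memories, against $N^{1/(2\beta)}$ without it, both up to logarithmic factors. They also show that a Bayes-optimal map acts on singular values only, and they ask whether another map can improve the exponent. Their arguments for optimality, and for the exact polar map, are heuristic.

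In this paper, the patterns are independent and random, the two populations have $N$ neurons each, and in asymptotic statements the number $P$ of memories is at most polynomial in $N$. The main contributions are:

\noindent 1) An asymptotically exact formula for the overlap of every memory, for binary or Gaussian patterns, with no restriction on the strengths.

\noindent 2) For Gaussian patterns, exact optimality for every memory at once among rules of bounded operator norm. Without that bound, the rule is optimal in total squared error up to a factor $1+O(P/N)$ when $P\le N$.

\noindent 3) Error-free retrieval of linearly many binary memories from noisy cues, for all strengths, using recurrent connections.

\noindent 4) For Gaussian patterns, $\beta\ge1$ and $P\ge N^2$, the sharp identification threshold of the exact polar map, and a converse for all readouts that matches it within a constant factor. This settles the question of \citet{Kim2026} for the Hebbian matrix, which is the full-batch negative gradient of the correlation loss.

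\noindent 5) An extension showing that, at low load, the rule removes the temporal blur of any symmetric positive definite eligibility kernel.

Section \ref{sec:model} describes the model, Section \ref{sec:results} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Materials and Methods}\label{sec:model}

We first define the model and then explain why it should help recall.

\subsection{Model description}

We gather the pre-synaptic layers into one population and the post-synaptic layers into another, each of size $N$. Let $u,v\in\R^N$ be their activities and $W$ the $N\times N$ weight matrix. The response to a cue $u$ is $W^Tu$. With threshold $A\ge0$ and decay parameter $K>0$, the Allee rule is
\begin{equation}\label{eq:allee}
\frac{dW}{dt}=(u-K^{-1}Wv)\,v^T\bigl(I-A(W^TW)^{-1}\bigr).
\end{equation}
This is the weight equation in (2.1) of \citet{Kwessi2025}, with its last factor read as the identity minus a matrix inverse. The simulations of that paper divide entry by entry instead, and our results do not concern that variant. For singular $W$ we use the pseudo-inverse, written $X^+$.

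At rest, $u=0$ and the post-synaptic neurons fire spontaneously, with $\E vv^T=I$. Our model of consolidation is the resulting averaged equation
\begin{equation}\label{eq:rest}
\frac{dW}{dt}=-K^{-1}W\bigl(I-A(W^TW)^{+}\bigr),\qquad W(0)=H,
\end{equation}
started from the Hebbian weights
\begin{equation}\label{eq:hebb}
H=\sum_{\mu=1}^P\omega_\mu u_\mu v_\mu^T=U\Omega V^T .
\end{equation}
Here $U$ and $V$ have columns $u_\mu$ and $v_\mu$, and $\Omega$ is the diagonal matrix of the deterministic \emph{strengths} $\omega_\mu>0$. The entries of $\sqrt N\,U$ and $\sqrt N\,V$ are independent. They are either all uniform on $\{-1,1\}$ (\emph{binary patterns}) or all standard normal (\emph{Gaussian patterns}). A noisy cue $\tilde u_\mu$ is obtained by flipping the sign of each coordinate of $u_\mu$ independently with probability $\sigma\in[0,1/2)$. We put $\rho=1-2\sigma$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The exponent $k$ in a condition $P\le N^k$ is fixed. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $N$, uniformly in $P$ and in the strengths.

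\subsection{Intuition behind the model}

Let $y$ be a nonzero squared singular value of $W$. Under \eqref{eq:rest} it obeys
\[
\frac{dy}{dt}=-\frac2K\,(y-A),
\]
which is the single-neuron weight equation at zero input. If the patterns were orthonormal, the singular values of $H$ would be the strengths, and the threshold would simply equalize them. For random patterns, each singular vector can mix many memories, so raising a weak mode also raises its crosstalk. The results below determine the outcome.

\section{Results}\label{sec:results}

We solve the dynamics, compute the recall of the limiting weights, and compare it with the best possible. We then turn to capacity, noise and eligibility traces.

\subsection{Fixed points and convergence}

Let $H=\sum_i s_i\hu_i\hv_i^T$ be a singular value decomposition with all $s_i>0$. The polar factor of $H$ is
\[
Q=\sum_i\hu_i\hv_i^T .
\]

\begin{thm}\label{thm:flow}
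For every matrix $H$, the unique solution of \eqref{eq:rest} of constant rank is
\[
W(t)=\sum_i\sqrt{A+(s_i^2-A)e^{-2t/K}}\;\hu_i\hv_i^T .
\]
If $A>0$, then $W(t)\to\sqrt A\,Q$. If $A=0$ (the Oja case), then $W(t)=e^{-t/K}H$.
\end{thm}

This is a continuous version of Newton's iteration for the polar factor \citep{Higham1986}. From now on we take $A=1$, so that the consolidated weights are $Q$.

\subsection{Pattern overlap}

The \emph{overlap} of memory $\mu$ under weights $W$ is $u_\mu^TWv_\mu$. Put
\begin{equation}\label{eq:m}
\psi(z)=\frac1N\sum_{\nu=1}^P\frac{\omega_\nu^2}{\omega_\nu^2+z^2},\qquad
m(\omega)=\frac4\pi\int_0^\infty\frac{\omega z^2}{(\omega^2+z^2)^2}\,\bigl(1-\psi(z)\bigr)_+\,dz .
\end{equation}

\begin{thm}\label{thm:law}
Let $P\le N^k$. For binary or Gaussian patterns and arbitrary strengths, w.o.p.
\[
\max_{\mu,\nu}\bigl|\tilde u_\mu^TQv_\nu-\rho\,m(\omega_\mu)\one_{\mu=\nu}\bigr|\le N^{-1/9}.
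\]
Moreover,
\begin{equation}\label{eq:closed}
m(\omega_\mu)\ \ge\ 1-\frac1N\sum_{\nu=1}^P\Bigl(\frac{\omega_\nu}{\omega_\mu+\omega_\nu}\Bigr)^2,
\qquad\text{with equality if }P\le N .
\end{equation}
\end{thm}

Thus, up to full load $P=N$, interference is additive over pairs of memories. A much stronger memory costs $1/N$ of overlap, an equally strong one costs $1/(4N)$, and a much weaker one costs almost nothing.

\begin{remark}
For binary patterns, a direct computation for $H$ and Theorem \ref{thm:law} for $Q$ give
\begin{align*}
\E\|\omega_\mu^{-1}H^Tu_\mu-v_\mu\|^2&=\frac1N\sum_{\nu\ne\mu}\frac{\omega_\nu^2}{\omega_\mu^2},\\
\E\|Q^Tu_\mu-v_\mu\|^2&\le\frac2N\sum_{\nu}\frac{\omega_\nu^2}{(\omega_\mu+\omega_\nu)^2}+o(1).
\end{align*}
For equal strengths the error is halved. For exponential forgetting, $\omega_\mu=e^{-\mu/\tau}$, the Hebbian error exceeds $1$ at ages $\mu>1+\frac\tau2\log N$. In contrast, $m(\omega_\mu)\ge1-(\mu+\tau/2)/N$. For every $\tau\le N$, the lifetime after consolidation is therefore at least of order $N$.
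\end{remark}

\subsection{Optimality}

We now compare the Allee rule with every other way of using $H$. The maps $F$ and $f$ below are arbitrary measurable maps. They may be randomized, and they may depend on the strengths and, in (a) and (c), on $\mu$.

\begin{thm}\label{thm:opt}
Let the patterns be Gaussian and the strengths arbitrary.
\begin{itemize}
\item[(a)] For all $N$, $P$ and $\mu$, and every matrix-valued $F$ with $\|F(H)\|\le1$,
\[
\E\,u_\mu^TF(H)v_\mu\le\E\,u_\mu^TQv_\mu .
\]
\item[(b)] There is an absolute constant $C$ such that, for $P\le N$ and every matrix-valued $F$,
\[
\E\|F(H)^TU-V\|_F^2\ge\max\Bigl\{\frac12,\,1-\frac{CP}N\Bigr\}\,\E\|Q^TU-V\|_F^2 .
\]
\item[(c)] For $P\le N^k$, every $\mu$ and every vector-valued readout $f$,
\[
\E\|f(H,u_\mu)-v_\mu\|^2\ge\frac49\,\E\|m(\omega_\mu)Q^Tu_\mu-v_\mu\|^2-o(1),
\]
uniformly in $f$, $\mu$ and the strengths.
\end{itemize}
\end{thm}

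\begin{remark}
It is classical that $Q$ maximizes the weighted sum $\sum_\mu\omega_\mu u_\mu^TWv_\mu$ over $\|W\|\le1$. That sum is dominated by the strong memories. Part (a) says that in expectation there is no trade-off between its terms. A rule that knows the strengths and sacrifices all memories but one does no better on that one than the Allee rule.
\end{remark}

\subsection{Memory capacity and noise robustness}

\subsubsection{Error-free retrieval}

For the recurrent post-synaptic connections we take $M=Q^TQ$, the matrix that appears in the Allee factor. Retrieval is the iteration
\[
v^{(0)}=N^{-1/2}\operatorname{sign}(Q^T\tilde u_\mu),\qquad
v^{(j+1)}=N^{-1/2}\operatorname{sign}(Mv^{(j)}).
\]

\begin{thm}\label{thm:exact}
There is an absolute constant $c>0$ with the following property. Fix $\sigma<1/2$, and store $P\le c(1-2\sigma)^2N$ binary pairs. Then w.o.p., simultaneously for all positive strengths and all $\mu$, we have $v^{(j)}=v_\mu$ for every $j\ge\log_2N$.
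\end{thm}

In this regime $M$ is the projection rule of \citet{Personnaz1985} for the post-synaptic patterns, obtained here from the feedforward weights alone.

\subsubsection{Identification of more than $N$ memories}

Following \citet{Kim2026}, we say that a response $w\in\R^N$ \emph{identifies} memory $\mu$ if $w^Tv_\mu>w^Tv_\nu$ for all $\nu\ne\mu$.

\begin{thm}\label{thm:zipf}
Let the patterns be Gaussian, let $\omega_\mu=\mu^{-\beta}$ with $\beta\ge1$ fixed, and let $N^2\le P\le N^k$. Put
\[
c_\beta=\frac{\pi/(2\beta)}{\sin(\pi/(2\beta))},\qquad
\mu_{\max}=\frac N{c_\beta}\Bigl(\frac N{2\log P}\Bigr)^{1/(2\beta)},\qquad
\mu_A=\Bigl(\frac4{\pi(\beta+1)}\Bigr)^{1/\beta}\mu_{\max}.
\]
Fix $\theta\in(0,1)$, let $\mu$ depend on $N$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] The probability that $Q^Tu_\mu$ identifies $\mu$ tends to $1$ if $\mu\le(1-\theta)\mu_A$, and to $0$ if $\mu\ge(1+\theta)\mu_A$.
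\item[(b)] If $\mu\ge(1+\theta)\mu_{\max}$, then for every readout $f$ the probability that $f(H,u_\mu)$ identifies $\mu$ tends to $0$.
\end{itemize}
For every $\beta\ge1$ we have $\mu_A>0.63\,\mu_{\max}$.
\end{thm}

For Zipf's law, $\beta=1$, the threshold is $\mu_A=4\pi^{-2}N^{3/2}/\sqrt{2\log P}$. By (b), neither the power of $N$ nor the power of the logarithm can be improved, even by a readout that is nonlinear in the cue.

\subsection{Temporal dynamics: eligibility traces}

An eligibility trace also links $u_\mu$ to the post-synaptic patterns shown at nearby times. The Hebbian weights are still $H=U\Omega V^T$, but the kernel $\Omega$ is no longer diagonal. An example is $\Omega_{\mu\nu}=e^{-|\mu-\nu|/\tau}$, which is symmetric positive definite.

\begin{thm}\label{thm:trace}
Let $\Omega$ be a deterministic invertible matrix with singular value decomposition $O_1\Lambda O_2^T$. Define $m$ by \eqref{eq:m}, with the singular values of $\Omega$ as strengths. For Gaussian patterns, $P\le N^k$ and large $N$,
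\[
\bigl\|\E[U^TQV]-O_1m(\Lambda)O_2^T\bigr\|\le2N^{-1/9}.
\]
If $\Omega$ is symmetric positive definite, then in addition:
\begin{itemize}
\item for Gaussian patterns, every memory has expected overlap at least $1-P/N-2N^{-1/9}$, and parts (a) and (b) of Theorem \ref{thm:opt} remain true;
\item for binary patterns and $P\le N$, we have $P^{-1}\E\|Q^TU-V\|_F^2\le CP/N$, with $C$ absolute.
\end{itemize}
\end{thm}

These bounds do not depend on the width of the window. Before consolidation, the exponential kernel with $1\le\tau\le P$ produces a squared error at least of order $\tau$, even at vanishing load. For an asymmetric window, the temporal distortion $O_1O_2^T$ remains. Table \ref{tab} collects the comparisons.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Feature & Hebbian, or $A=0$ & Allee, $A>0$\\
\midrule
Squared error, equal strengths & $P/N$ & $\le P/(2N)$\\
Squared error, worst strengths & unbounded & $\le 2P/N$\\
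Mean squared error, trace of width $\tau$ & $\ge c\tau$ & $\le CP/N$\\
Rank identified, up to logarithms & $N^{1/(2\beta)}$ & $N^{1+1/(2\beta)}$\\
\bottomrule
\end{tabular}
\caption{Recall after the rest dynamics \eqref{eq:rest}. The errors are for binary patterns and $2\le P\le N$, up to $o(1)$. The last row is for Gaussian patterns and $\beta>1$, and its first entry is from \citet{Kim2026}.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The Allee threshold was introduced to regulate the size of the weights. In matrix form it also solves an inference problem. Given only the Hebbian weights of Gaussian patterns, it produces the bounded weights with the best expected overlap for every memory. It needs no knowledge of the frequencies, the forgetting curve or the width of a symmetric positive definite eligibility kernel.

The results have limits. The matrix inverse couples different neurons, so the rule is not local to a synapse. The weights are exact real numbers, and recovering a very faint memory requires a matching precision. The converses are proved for Gaussian patterns, and a procedure designed for binary patterns could exploit their discreteness. However, the recall law is the same for both types, so no rule with $\|F(H)\|\le1$ can asymptotically improve the expected overlap for both.

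Several questions remain open. We do not know the best identification threshold between $\mu_A$ and $\mu_{\max}$, or the largest constant in Theorem \ref{thm:exact}. It would also be useful to treat correlated patterns, and consolidation that alternates with new learning.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The constants $C,c>0$ do not depend on $N$, $P$ or the strengths, except that they may depend on $\beta$ in the proof of Theorem \ref{thm:zipf}. Put $\ell=\log^2N$ and $\eps=N^{-1/8}$.

We use the following standard bounds. Let $\xi$ have independent centred coordinates, with $\sqrt N\xi_i$ uniformly sub-Gaussian. For a fixed matrix $X$ and vector $w$, the Hanson--Wright inequality \citep{RV2013} and Hoeffding's inequality give, w.o.p.,
\begin{equation}\label{eq:HW}
|\xi^TX\xi-\E\xi^TX\xi|\le\ell\|X\|_F/N,\qquad |w^T\xi|\le\ell\|w\|/\sqrt N .
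\end{equation}
Let $P\le N$ and $\delta=\max\{\|U^TU-I\|,\|V^TV-I\|\}$, and let $V_J$ consist of a fixed set $J$ of rows of $V$. By \citet[Theorems 4.6.1 and 4.4.5]{Vershynin2018}, with probability at least $1-6e^{-s^2}$,
\begin{equation}\label{eq:gram}
\delta\le C(r+r^2),\qquad \|V_J\|\le C\bigl(r+\sqrt{|J|/N}\bigr),\qquad r=(\sqrt P+s)/\sqrt N .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:flow}}

The right side of \eqref{eq:rest} is smooth on each manifold of matrices of fixed rank, and tangent to it. Hence solutions of constant rank are unique. For $W=\sum_is_i(t)\hu_i\hv_i^T$ with $s_i(t)>0$, the equation reads $\dot s_i=-(s_i-A/s_i)/K$. The stated formula solves it. \qed

\subsection*{Proof of Theorem \ref{thm:law}}

We use the leave-one-out resolvent method \citep{MP1967,Ledoit2011}. \citet{Kim2026} also remove one memory and add it back. The estimates here must hold on all spectral scales at once, because the strengths are unrestricted.

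\subsubsection*{Step 1: removing one memory}

For $\eta>0$, put
\[
R=\eta(\eta^2+HH^T)^{-1},\quad S=\eta(\eta^2+H^TH)^{-1},\quad T=H(\eta^2+H^TH)^{-1},
\]
and $g=\tr R/N=\tr S/N$, $x=\eta g$. Then $Q=\frac2\pi\int_0^\infty T\,d\eta$. The function $x(\eta)\in(0,1]$ is continuous and nondecreasing, and tends to $1$. By interlacing of singular values, a rank-one change of $H$ changes $x$ by at most $1/N$.

Fix $\mu$ and write $u,v,\omega$ for $u_\mu,v_\mu,\omega_\mu$. A prime marks quantities built from $H'=H-\omega uv^T$. Put
\[
a=u^TR'u,\qquad b=u^TT'v,\qquad d=v^TS'v,\qquad D=(1+\omega b)^2+\omega^2ad .
\]
Since
\[
\begin{pmatrix}R&T\\-T^T&S\end{pmatrix}=\begin{pmatrix}\eta&-H\\H^T&\eta\end{pmatrix}^{-1},
\]
the Woodbury formula for a rank-two perturbation gives
\begin{equation}\label{eq:wood}
T^Tu=\frac{(1+\omega b)T'^Tu+\omega aS'v}{D},\qquad u^TRu=\frac aD,\qquad v^TSv=\frac dD .
\end{equation}

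\subsubsection*{Step 2: concentration on all scales}

Fix any $\gamma>0$, and call $\eta$ \emph{admissible} if $x(\eta)\ge\gamma N^{-3/5}$. For such $\eta$ we have $g'/g=1+O(N^{-2/5})$. We claim that w.o.p., for all $\mu$, all $\nu\ne\mu$ and all admissible $\eta$,
\begin{equation}\label{eq:conc}
|a-g|+|d-g|+|b|\le\eps g,\qquad |v_\nu^TS'v|+|u^TT'v_\nu|\le\eps g .
\end{equation}

Condition on all pairs but the $\mu$-th. Take a full singular value decomposition $(s_i,\hu_i,\hv_i)_{i\le N}$ of $H'$. Each of $\eta a-x'$, $\eta d-x'$ and $\eta b$ has the form
\[
\sum_i\varphi(s_i)\xi_i=-\int_0^\infty\frac{d\varphi}{ds}\sum_{s_i\le s}\xi_i\,ds .
\]
Here $\varphi(s)$ is $\eta^2/(\eta^2+s^2)$ or $\eta s/(\eta^2+s^2)$, so $|d\varphi/ds|\le\eta/(\eta^2+s^2)$. The variables $\xi_i$ are $(u^T\hu_i)^2-1/N$, $(v^T\hv_i)^2-1/N$ or $(u^T\hu_i)(v^T\hv_i)$.

In each case there are at most $N$ partial sums, and they do not depend on $\eta$. By \eqref{eq:HW} they are w.o.p.\ bounded by $\ell\sqrt{n(s)/N}$, where $n(s)=\#\{i:s_i\le s\}/N$. Since
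\[
n(s)\le\min\{1,\ x'(1+s^2/\eta^2)\},
\]
we have $\sqrt{n(s)}\le[x'(1+s^2/\eta^2)]^{2/5}$. Therefore, for admissible $\eta$,
\[
\Bigl|\sum_i\varphi(s_i)\xi_i\Bigr|\le\frac{\ell\,x'^{2/5}}{\sqrt N}\int_0^\infty\frac{dr}{(1+r^2)^{3/5}}\le C\ell N^{-7/50}x'=o(\eps x).
\]
This proves the first half of \eqref{eq:conc}. It implies $D=(1+O(\eps))(1+\omega^2g^2)$, so by \eqref{eq:wood}
\begin{equation}\label{eq:diag}
u_\mu^TRu_\mu\le2g,\qquad v_\mu^TSv_\mu\le2g\qquad\text{for all }\mu .
\end{equation}

For the second half, take $\xi_i=(v_\nu^T\hv_i)(v^T\hv_i)$ or $(u^T\hu_i)(v_\nu^T\hv_i)$, and $n(s)=\sum_{s_i\le s}(v_\nu^T\hv_i)^2$. The linear bound in \eqref{eq:HW} controls the partial sums as before. Applying \eqref{eq:diag} to $H'$, with $\gamma/2$ in place of $\gamma$, gives $n(s)\le2\min\{1,x'(1+s^2/\eta^2)\}$. The same integral completes the proof of \eqref{eq:conc}.

Now let $\hat g=(1+O(\eps))g$ be any reference value and $y=\omega\hat g$. Then $D=1+y^2+O(\eps)(y+y^2)$, whence
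\[
\frac{1+\omega b}D=\frac{1+O(\eps)y}{1+y^2},\qquad\frac{\omega a}D=\frac{(1+O(\eps))y}{1+y^2}.
\]
Inserting these in \eqref{eq:wood} and using \eqref{eq:conc}, we obtain for every $\nu$, including $\nu=\mu$,
\begin{equation}\label{eq:key}
u^TTv_\nu=\frac{u^TT'v_\nu}{1+\omega^2\hat g^2}+\frac{\omega\hat g^2}{1+\omega^2\hat g^2}\bigl(\one_{\mu=\nu}+O(\eps)\bigr).
\end{equation}

\subsubsection*{Step 3: the limit of $x$}

We have $N(1-x)=\tr H^TT=\sum_\mu\omega_\mu u_\mu^TTv_\mu$. Writing $b_\mu$ for $b$, \eqref{eq:key} gives
\begin{equation}\label{eq:self}
1-x=(1+O(\eps))\,\psi(1/\hat g)+\frac1N\sum_\mu\frac{\omega_\mu b_\mu}{1+\omega_\mu^2\hat g^2}.
\end{equation}
Let $\bar x=\E x$. Resampling one of the $2N$ rows of $U$ and $V$ changes $H$ by a matrix of rank at most one. McDiarmid's inequality therefore gives $\mathbb P(|x-\bar x|>s)\le2e^{-Ns^2}$. Apply this at $N+1$ points of $[0,\infty]$ between which $\bar x$ grows by at most $1/N$, taking limits at the endpoints. By monotonicity, $\sup_\eta|x-\bar x|\le\ell/\sqrt N$ w.o.p.

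Fix $\eta$ with $\bar x\ge N^{-1/4}$. We may then take the deterministic value $\hat g=\bar x/\eta$ in \eqref{eq:self}. Each term of the last sum has mean zero and is bounded by $N^{1/4}\|u_\mu\|\|v_\mu\|$. Since $P\le N^k$, its expectation on the exceptional event is negligible. Taking expectations on the good event gives $1-\bar x=(1+O(\eps))\psi(\eta/\bar x)+O(1/N)$, and hence
\[
\bar x+\psi(\eta/\bar x)=1+O(\eps).
\]

The map $s\mapsto s+\psi(\eta/s)$ increases from $0$ with slope at least $1$. So the equation
\[
x_0+\psi(\eta/x_0)=1
\]
has a unique root $x_0(\eta)\in(0,1)$, which increases with $\eta$, and $|\bar x-x_0|\le C\eps$. If instead $\bar x(\eta)<N^{-1/4}$, compare with a larger $\eta_1$ at which $\bar x=N^{-1/4}$. This gives $x_0(\eta)\le x_0(\eta_1)\le C\eps$. In conclusion, w.o.p.,
\begin{equation}\label{eq:x0}
\sup_{\eta>0}|x(\eta)-x_0(\eta)|\le C\eps .
\end{equation}

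\subsubsection*{Step 4: integration}

Let $\eta_*=\inf\{\eta>0:x'(\eta)\ge N^{-3/5}\}$, which depends only on $H'$. Every positive $\eta\ge\eta_*$ is admissible with $\gamma=1/2$. Integrating \eqref{eq:key} with $\hat g=g'$ gives
\begin{equation}\label{eq:dec}
u^TQv_\nu=u^TBv_\nu+\tilde m\bigl(\one_{\mu=\nu}+O(\eps)\bigr)+u^TQ_0v_\nu ,
\end{equation}
where
\[
B=\frac2\pi\int_{\eta_*}^\infty\frac{T'\,d\eta}{1+\omega^2g'^2},\qquad
\tilde m=\frac2\pi\int_{\eta_*}^\infty\frac{\omega g'^2\,d\eta}{1+\omega^2g'^2},\qquad
Q_0=\frac2\pi\int_0^{\eta_*}T\,d\eta .
\]

The matrix $B$ is a function of $H'$ and has norm at most $1$. By \eqref{eq:HW}, $|u^TBv_\nu|\le2\ell/\sqrt N$ w.o.p.

If $\eta_*=0$, then $Q_0=0$. Otherwise $x'(\eta_*)=N^{-3/5}$, and $Q_0$ is obtained from $H$ by replacing each singular value $s>0$ with
\begin{equation}\label{eq:phi}
\phi(s)=\frac2\pi\arctan\frac{\eta_*}s\le\frac{\eta_*}{\sqrt{\eta_*^2+s^2}} .
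\end{equation}
By \eqref{eq:diag}, $\|Q_0^Tu\|^2\le\eta_*u^TR(\eta_*)u\le3N^{-3/5}$.

To evaluate $\tilde m$, substitute $\eta=\omega r$. Then $\tilde m=\frac2\pi\int_0^\infty X^2/(r^2+X^2)\,dr\le1$, where $X=x'\one_{\eta\ge\eta_*}$. By \eqref{eq:x0}, $|X-x_0|\le C\eps$. Replacing $X$ by $x_0$ changes the integrand by at most $C\min\{1,\eps/r,\eps/r^2\}$, and the integral by $O(\eps\log N)$.

Next put $z=\eta/x_0$, so that $\eta=z(1-\psi(z))$. This is an increasing bijection from $\{z>0:\psi(z)<1\}$ onto $(0,\infty)$. Integration by parts gives
\[
\tilde m+O(\eps\log N)=\frac2\pi\int\frac{\omega}{\omega^2+z^2}\,d\eta(z)=m(\omega).
\]

Finally, given the patterns, $\tilde u-\rho u$ has independent centred coordinates bounded by $2\|u\|_\infty$. By Hoeffding's inequality, $|(\tilde u-\rho u)^TQv_\nu|\le\ell^2/\sqrt N$ w.o.p. All errors are $o(N^{-1/9})$, and a union bound over $\mu,\nu$ proves the first assertion.

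For \eqref{eq:closed}, differentiate $\int_0^\infty\frac{z^2\,dz}{(\omega^2+z^2)(s^2+z^2)}=\frac\pi{2(\omega+s)}$ in $\omega$ to get
\[
\frac4\pi\int_0^\infty\frac{\omega z^2}{(\omega^2+z^2)^2}\,\frac{s^2}{s^2+z^2}\,dz=\frac{s^2}{(\omega+s)^2}.
\]
The kernel in \eqref{eq:m} has total mass $1$, and $(1-\psi)_+\ge1-\psi$, with equality everywhere when $P\le N$. \qed

\subsection*{A deterministic estimate}

The following is a variant of the relative perturbation bounds of \citet{Li1997}. Suppose that $U$ and $V$ have rank $P$ and that $\Omega$ is symmetric positive definite. Then $H=\sum_{i\le P}s_i\hu_i\hv_i^T$ has rank $P$. Put $G_U=U^TU$, $G_V=V^TV$, $p_i=U^T\hu_i$ and $q_i=V^T\hv_i$. We have
\[
Q^TU-V=\sum_i\hv_i(p_i-q_i)^T .
\]
The singular vector equations give $G_U\Omega q_i=s_ip_i$ and $G_V\Omega p_i=s_iq_i$. Solving for $\Omega q_i$ and $\Omega p_i$ and subtracting,
\[
p_i-q_i=s_i(\Omega+s_i)^{-1}\bigl[(G_V^{-1}-I)q_i-(G_U^{-1}-I)p_i\bigr].
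\]
The matrix $s_i(\Omega+s_i)^{-1}$ is a contraction. Hence for $\delta\le1/2$, and trivially for $\delta>1/2$,
\begin{equation}\label{eq:pq}
\|p_i-q_i\|^2\le8\delta^2\bigl(\|p_i\|^2+\|q_i\|^2\bigr).
\end{equation}
If $\Omega$ is diagonal, the contraction acts on each coordinate separately. Summing the squares of the $\mu$-th coordinates over $i$ gives, for $\delta\le1/2$,
\begin{equation}\label{eq:col}
\|Q^Tu_\mu-v_\mu\|\le\|V(G_V^{-1}-I)\|+\|U(G_U^{-1}-I)\|\le5\delta .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:opt}}

The law of $(U,V)$ is invariant under $(U,V)\mapsto(O_1U,O_2V)$ for orthogonal $O_1,O_2$. By averaging over this compact group, we choose the conditional expectations in parts (a) and (b) equivariant.

\subsubsection*{Part (a)}

Put $\Sigma=V\Omega^2V^T$. Given $V$, the rows of $H$ are independent with law $\mathcal N(0,\Sigma/N)$. In particular, the row space of $H$ is almost surely the range of $\Sigma$. Gaussian regression in each row gives
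\[
\E[u_\mu\mid H,V]=\omega_\mu H\Sigma^+v_\mu .
\]
The law of $H$ given $V$ depends only on $\Sigma$, so $H$ and $V$ are independent given $\Sigma$. Therefore
\[
\E[u_\mu v_\mu^T\mid H,\Sigma]=H\Gamma,\qquad\Gamma=\omega_\mu\Sigma^+\,\E[v_\mu v_\mu^T\mid\Sigma].
\]
By equivariance, $\E[v_\mu v_\mu^T\mid\Sigma]$ commutes with the reflection in each eigenspace of $\Sigma$, and hence with $\Sigma$. So $\Gamma$ is a product of commuting positive semidefinite matrices, and is positive semidefinite.

Since $H\Gamma$ is integrable and $\Gamma=H^+H\Gamma$, the matrix $\bar\Gamma=\E[\Gamma\mid H]$ is well defined, and it is positive semidefinite. Reflecting a left and the corresponding right singular subspace together leaves $H$ unchanged. By equivariance again, $\bar\Gamma$ commutes with $H^TH$. Thus
\begin{equation}\label{eq:post}
\E[u_\mu v_\mu^T\mid H]=QY,\qquad Y=(H^TH)^{1/2}\bar\Gamma\succeq0 .
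\end{equation}
If $\|F\|\le1$, then $\E[u_\mu^TFv_\mu\mid H]=\tr(F^TQY)\le\tr Y$. Equality holds for $F=Q$, because $Q^TQY=Y$.

\subsubsection*{Part (b)}

Almost surely, $H$ has $P$ distinct nonzero singular values. Reflecting one pair $(\hu_i,\hv_i)$ at a time shows that
\[
\E[UU^T\mid H]=\sum_ia_i\hu_i\hu_i^T,\quad
\E[UV^T\mid H]=\sum_ib_i\hu_i\hv_i^T,\quad
\E[VV^T\mid H]=\sum_id_i\hv_i\hv_i^T,
\]
where the coefficients depend only on the singular values. This is the reduction to spectral rules also found in \citet{Kim2026}. Exchanging $U$ and $V$ transposes $H$, so $a_i=d_i$. By \eqref{eq:post}, $b_i\ge0$. Put
\[
e_i=2(a_i-b_i)=\E[\|p_i-q_i\|^2\mid H].
\]
The conditional error of $Q$ is $\sum_ie_i$. That of an arbitrary $F$ is
\[
\sum_i\bigl(a_i\|F^T\hu_i\|^2-2b_i\hu_i^TF\hv_i+a_i\bigr)\ge\sum_i\Bigl(a_i-\frac{b_i^2}{a_i}\Bigr)=\sum_i\Bigl(e_i-\frac{e_i^2}{4a_i}\Bigr).
\]
Since $e_i\le2a_i$, this gives the factor $1/2$.

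By the conditional Cauchy--Schwarz inequality, \eqref{eq:pq} and \eqref{eq:gram},
\[
\E\sum_i\frac{e_i^2}{2a_i}\le\E\sum_i\frac{\|p_i-q_i\|^4}{\|p_i\|^2+\|q_i\|^2}\le64\,\E\bigl[\delta^4(\|U\|_F^2+\|V\|_F^2)\bigr]\le\frac{CP^3}{N^2}.
\]
It remains to show that $\E\|Q^TU-V\|_F^2\ge cP^2/N$. The Gram matrix of $Q^TU$ is $G_U$, so
\[
\|G_U-G_V\|_F\le(\|U\|+\|V\|)\,\|Q^TU-V\|_F .
\]
Each entry of $G_U-G_V$ has mean absolute value at least $c/\sqrt N$. By Jensen's inequality, the left side has mean at least $cP/\sqrt N$. Since $\E(\|U\|+\|V\|)^2\le C$, Cauchy--Schwarz completes the proof.

\subsubsection*{Part (c)}

Reveal all $v_\nu$, $\nu\ne\mu$, to the readout, which can only reduce the best error. Put $\Sigma'=\sum_{\nu\ne\mu}\omega_\nu^2v_\nu v_\nu^T$. Condition on $u_\mu$ and put $\lambda=\omega_\mu^2\|u_\mu\|^2$. A sufficient statistic for $v_\mu$ is
\[
H^Tu_\mu/\|u_\mu\|=\sqrt\lambda\,v_\mu+\mathcal N(0,\Sigma'/N).
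\]
The least mean squared error is therefore $e=N^{-1}\E\tr\Sigma'(\Sigma'+\lambda)^{-1}$.

Let $\xi_\nu=\lambda v_\nu^T(\Sigma'-\omega_\nu^2v_\nu v_\nu^T+\lambda)^{-1}v_\nu$. Then $\E\xi_\nu\ge1-e$ and $\xi_\nu\le\|v_\nu\|^2$, so $\E\min\{\xi_\nu,1\}\ge1-e-N^{-1/2}$. By the Sherman--Morrison formula,
\[
e=\frac1N\sum_{\nu\ne\mu}\E\frac{\omega_\nu^2\xi_\nu}{\lambda+\omega_\nu^2\xi_\nu}\ge(1-e-N^{-1/2})\,\frac1N\sum_{\nu\ne\mu}\frac{\omega_\nu^2}{\lambda+\omega_\nu^2}.
\]
Write $\psi=\psi(\omega_\mu)$ and $m=m(\omega_\mu)$. Since $\|u_\mu\|\to1$ in probability, every readout has error at least $\psi/(1+\psi)-o(1)$.

By Theorem \ref{thm:law}, the error of $mQ^Tu_\mu$ is at most $1-m^2+o(1)$, and $m\ge(1-\psi)_+$ by \eqref{eq:closed}. The ratio of $1-m^2$ to $\psi/(1+\psi)$ is thus at most $(2-\psi)(1+\psi)\le9/4$ if $\psi\le1$, and at most $2$ if $\psi>1$. \qed

\subsection*{Proof of Theorem \ref{thm:exact}}

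Put $\alpha=c\rho^2$. Choose a small absolute $f_0\in(0,1)$, and then $c$ small. By \eqref{eq:gram} and a union bound over sets of rows, w.o.p.
\[
\delta\le C\sqrt\alpha\le\tfrac12,\qquad
\max_{|J|\le f_0N}\|V_J\|\le C\bigl(\sqrt\alpha+\sqrt{f_0\log(e/f_0)}\bigr)\le\tfrac14 .
\]
Then $QQ^T$ and $M$ are the projections onto the ranges of $U$ and $V$, whatever the strengths. Applying \eqref{eq:HW} to the cue noise gives $\|QQ^T(\tilde u_\mu-\rho u_\mu)\|^2\le2\alpha$ for all $\mu$, w.o.p. None of these events involves the strengths.

By \eqref{eq:col}, $\|Q^T\tilde u_\mu-\rho v_\mu\|^2\le C\alpha$. Each wrong sign contributes at least $\rho^2/N$ to the left side. So the fraction of wrong signs in $v^{(0)}$ is at most $C\alpha/\rho^2\le f_0$.

Suppose that $v^{(j)}=v_\mu+w$ has a fraction $f\le f_0$ of wrong signs. Then $w$ has $fN$ nonzero coordinates and $\|w\|^2=4f$. Moreover $Mv^{(j)}=v_\mu+Mw$, and
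\[
\|Mw\|^2=w^TVG_V^{-1}V^Tw\le2\|V^Tw\|^2\le\|w\|^2/8=f/2 .
\]
Each wrong sign in $v^{(j+1)}$ contributes at least $1/N$ to $\|Mw\|^2$. Hence the fraction of errors is at least halved at each step, and it is zero once $j\ge\log_2N$. \qed

\subsection*{Proof of Theorem \ref{thm:zipf}}

Put $z_0=(c_\beta/N)^\beta$, $h=\sqrt{2\log P/N}$ and $\kappa=4/(\pi(\beta+1))$. With $\omega=\omega_\mu$,
\begin{equation}\label{eq:scale}
\omega/z_0=h(\mu_{\max}/\mu)^\beta,\qquad\kappa\omega/z_0=h(\mu_A/\mu)^\beta .
\end{equation}
Since $c_\beta=\int_0^\infty(1+s^{2\beta})^{-1}ds$ and $P/N\to\infty$, Riemann sums give
\begin{equation}\label{eq:psi}
\psi(z_0r)\to r^{-1/\beta}\qquad\text{for each }r>0 .
\end{equation}

\subsubsection*{Part (a)}

By passing to subsequences, we may assume that $\omega/z_0$ is bounded below or tends to $0$. In the first case, $m(\omega)$ is bounded below by \eqref{eq:m} and \eqref{eq:psi}, and Theorem \ref{thm:law} gives identification. Assume now that $\omega/z_0\to0$. We sharpen each term of \eqref{eq:dec}, working on the good events of that proof. Here $H'$ is almost surely invertible, so $\eta_*>0$.

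\emph{A bound on $g$.} Let $\eta\ge\eta_*$ and $y_\nu=\omega_\nu g$. If exactly $j$ of the $y_\nu$ are at least $1$, then $y_\nu\le(j+1)/\nu$ for $\nu>j$, and $j\le2N\psi(1/g)$. Hence
\[
\sum_\nu\frac{y_\nu}{1+y_\nu^2}\le C(j+1)\log P\le C\bigl(1+N\psi(1/g)\bigr)\log P .
\]
Use \eqref{eq:self} with $\hat g=g$ and $|b_\nu|\le\eps g$. This gives
\[
1-x=(1+o(1))\psi(1/g)+o(1),
\]
uniformly in $\eta\ge\eta_*$. By \eqref{eq:psi} and the monotonicity of $\psi$, both $g$ and $g'$ are at most $\min\{2/z_0,1/\eta\}$ in this range. At $\eta_*$ we have $x\to0$, so $z_0g\to1$. Thus $\eta_*=(1+o(1))z_0N^{-3/5}$.

\emph{The term $Q_0$.} We have $\phi(s)\le\min\{1,\eta_*/s\}\le C\eta_*\int_{\eta_*}^\infty(\eta^2+s^2)^{-1}d\eta$. By Cauchy--Schwarz in the singular basis of $H$ and \eqref{eq:diag},
\[
\max_\nu|u^TQ_0v_\nu|\le C\eta_*\int_{\eta_*}^\infty g\,\frac{d\eta}\eta\le CN^{-3/5}\log N=o(h).
\]

\emph{The signal.} By \eqref{eq:x0} and \eqref{eq:psi}, $z_0g'(z_0r)\to1/z$ for each $r>0$, where $z>1$ solves $r=z-z^{1-1/\beta}$. Also $\omega g'\to0$ uniformly on $[\eta_*,\infty)$. Dominated convergence, with the bound $z_0g'\le\min\{2,1/r\}$, gives
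\[
\frac{z_0\tilde m}\omega\to\frac2\pi\int_1^\infty\frac{1-(1-1/\beta)z^{-1/\beta}}{z^2}\,dz=\kappa .
\]
Moreover $\E(u^TBv)^2\le1/N$, so $u^TBv=o(h)$ in probability.

\emph{The competitors.} Let $Q'$ be the polar factor of $H'$, an orthogonal matrix. The matrix $B$ has the singular vectors of $H'$, with singular values between $(1-o(1))(1-\phi(s_i))$ and $1$. By \eqref{eq:phi}, and \eqref{eq:diag} applied to $H'$,
\[
\|(Q'-B)v_\nu\|\le o(1)+\bigl(\eta_*v_\nu^TS'(\eta_*)v_\nu\bigr)^{1/2}=o(1)
\]
uniformly in $\nu\ne\mu$. So the vectors $Bv_\nu$, $\nu\neq\mu$, have norms $1+o(1)$ and mutual inner products $o(1)$. They are independent of the Gaussian vector $u$. The Sudakov--Fernique inequality and Gaussian concentration give
\[
\max_{\nu\ne\mu}u^TBv_\nu=(1+o(1))h\qquad\text{in probability}.
\]

By \eqref{eq:dec} and \eqref{eq:scale}, the correct score is $(1+o(1))h(\mu_A/\mu)^\beta+o(h)$. The best competing score is $(1+o(1))h+O(\eps\tilde m)$. Comparing them proves (a).

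\subsubsection*{Part (b)}

A zero response identifies nothing, so we may assume that $w=f(H,u)$ is a unit vector. Let $\Sigma'=\sum_{\nu\ne\mu}\omega_\nu^2v_\nu v_\nu^T$. Given $u$ and $V$, the rows of $H-\omega uv^T$ are independent with law $\mathcal N(0,\Sigma'/N)$.

The $N\times4N$ matrix formed by $4N$ given post-synaptic patterns has least singular value at least $1/2$ w.o.p. Using the first $4N+1$ patterns, we get $\Sigma'\succeq cz_0^2I$. This remains true if any one term of $\Sigma'$ is removed, or if all terms with $\nu>P/2$ are removed. Fix $\zeta>0$ with $(1+\theta)^{-2\beta}<1-3\zeta$.

\emph{Some competitor scores at least $h\sqrt{1-\zeta}$.} Let $J=\{\nu>P/2:\nu\ne\mu\}$ and
\[
\Delta=\sum_{\nu\in J}\omega_\nu^2(v_\nu v_\nu^T-I/N).
\]
Then $\E\|\Delta\|_F^2\le CP^{1-4\beta}$. Since $P\ge N^2$,
\[
Nz_0^{-4}\,\E\|\Delta\|_F^2\le CN^{3-4\beta}\to0 .
\]
Replace $\Sigma'$ by $\Sigma'-\Delta$ in the conditional law of $H$. With probability tending to $1$, the relative entropy between the two Gaussian laws is at most $CNz_0^{-4}\|\Delta\|_F^2=o(1)$. By Pinsker's inequality, the joint law of $(H,u,V)$ changes by $o(1)$ in total variation. After the replacement, $(v_\nu)_{\nu\in J}$ is independent of $w$. Hence $\max_{\nu\in J}w^Tv_\nu\ge h\sqrt{1-\zeta}$ with probability tending to $1$.

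\emph{The correct score is smaller.} Put $\chi=\tr\Sigma'^{-1}/N$ and $\xi_\nu=v_\nu^T(\Sigma'-\omega_\nu^2v_\nu v_\nu^T)^{-1}v_\nu$. By \eqref{eq:HW}, w.o.p.\ $\xi_\nu\ge\chi-o(z_0^{-2})$ for all $\nu\ne\mu$. The Sherman--Morrison formula gives
\[
1=\frac1N\tr\Sigma'\Sigma'^{-1}=\frac1N\sum_{\nu\ne\mu}\frac{\omega_\nu^2\xi_\nu}{1+\omega_\nu^2\xi_\nu}.
\]
With \eqref{eq:psi}, this forces $\chi\le(1+o(1))z_0^{-2}$. By \eqref{eq:HW} and \eqref{eq:scale}, w.o.p.
\[
L:=\tfrac12N\omega^2\|u\|^2\,v^T\Sigma'^{-1}v\le(1-3\zeta)\log P .
\]

Let $\mathbb P_0$ be the law obtained by replacing $H$ with $H'$. Given $u$ and $V$, the log-likelihood ratio $\log(d\mathbb P/d\mathbb P_0)$ has law $\mathcal N(L,2L)$ under $\mathbb P$. It is therefore at most $(1-2\zeta)\log P$ with probability tending to $1$. Under $\mathbb P_0$, the score $w^Tv$ has law $\mathcal N(0,1/N)$. Hence
\[
\mathbb P\bigl(w^Tv\ge h\sqrt{1-\zeta}\bigr)\le P^{1-2\zeta}P^{-(1-\zeta)}+o(1)\to0,
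\]
which proves (b).

Finally, the concave function $\log(\pi(\beta+1)/4)-0.462\beta$ has maximum $\log(\pi/1.848)-0.538<0$. So $\kappa^{1/\beta}>e^{-0.462}>0.63$. \qed

\subsection*{Proof of Theorem \ref{thm:trace}}

For Gaussian patterns, $\bar U=UO_1$ and $\bar V=VO_2$ are again independent Gaussian pattern matrices, and $H=\bar U\Lambda\bar V^T$. Changing the sign of one pair $(\bar u_i,\bar v_i)$ preserves $H$, so $\E[\bar u_i\bar v_j^T\mid H]=0$ for $i\ne j$. Thus $\E[\bar U^TQ\bar V]$ is diagonal. By Theorem \ref{thm:law}, its entries are within $2N^{-1/9}$ of those of $m(\Lambda)$. This is the first assertion.

Let $\Omega$ be symmetric positive definite, so that $O_1=O_2=O$. The lower bound on the overlaps follows from $m\ge1-P/N$. For any $F$,
\[
\E\,u_\mu^TF(H)v_\mu=\sum_iO_{\mu i}^2\,\E\,\bar u_i^TF(H)\bar v_i,\qquad
\|F^TU-V\|_F=\|F^T\bar U-\bar V\|_F .
\]
Parts (a) and (b) of Theorem \ref{thm:opt} therefore carry over.

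For binary patterns, $\|Q^TU-V\|_F^2\le16\delta^2P$. For $\delta\le1/2$ this follows by summing \eqref{eq:pq}. For $\delta>1/2$ it follows from the trivial bound $4P$. By \eqref{eq:gram}, $\E\delta^2\le CP/N$. \qed

\end{document}
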